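\documentclass{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\bfar}{\beta_{\mathrm{far}}}
\newcommand{\bnear}{\beta_{\mathrm{near}}}
\newcommand{\df}{\stackrel{\mathrm{def}}{=}}
\newcommand{\jp}[1]{\langle #1\rangle}

\begin{document}

\title[Minimax Rates for Kernel Alignment]{Minimax Rates for Kernel Alignment with Random Features over Wasserstein Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

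\begin{abstract}
Khuzani, Shen, Shahrampour and Xing learn a kernel by maximizing its alignment with $n$ labels over the random feature distributions in a Wasserstein ball. They state a bound of order $1/n$ for the resulting loss in squared maximum mean discrepancy (MMD). We determine how small this loss can be for Fourier features and bounded data. For any absolutely continuous centre with finite moments, no estimator has a rate exponent above $5/6$ in the $2$-Wasserstein ball, or above $(7+\sqrt{13})/12$ in any $p$-Wasserstein ball with $1<p<\infty$. Both exponents are attained. More precisely, the minimax rate has a phase transition at a positive critical radius. Above it, the rate is $n^{-1/2}$. Below it, and for $p=2$, the rate is $n^{-7/10}$ for a uniform centre and $n^{-5/6}(\log n)^{1/3}$ for a Gaussian centre, up to constants and in every fixed dimension. Maximizing the empirical alignment achieves these rates.
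\end{abstract}
\maketitle

\section{Introduction}

A translation invariant kernel is determined by its spectral measure, which is also the distribution of its random Fourier features \cite{RR}. Choosing such a kernel from labelled data therefore amounts to choosing a probability measure on frequencies. A common criterion is the kernel-target alignment, whose expectation is the squared MMD between the two classes.

Khuzani, Shen, Shahrampour and Xing \cite{KSSX} maximize this criterion over a Wasserstein ball around a base measure, so that the frequencies can move. Their Theorem 4.1 compares the population MMD of the learned kernel with that of the best kernel in the ball. We call the difference the \textit{regret}. The stated bound decays like $1/n$ in the sample size, whereas uniform convergence arguments give $n^{-1/2}$. As we explain in Section \ref{sec:stated}, the $1/n$ bound fails at the stated level of generality. This leaves the question of the true rate for Fourier features, which are the features used in \cite{KSSX}. For small balls it turns out to be neither $1/n$ nor $n^{-1/2}$. We prove the following.
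\begin{itemize}
\item We construct data distributions on which no estimator attains $1/n$, whatever the radius and the order $p\in(1,\infty)$ of the ball. The exponent is at most $5/6$ for $p=2$, and at most $(7+\sqrt{13})/12\approx 0.884$ for every $p$.
\item We identify a critical radius through an extremal problem for band-limited functions. Above it, the minimax regret has order $n^{-1/2}$.
\item Below the critical radius, we find the minimax exponent for every $p$ and for uniform, beta-type and Gaussian base measures. It always exceeds $1/2$, with no margin or smoothness condition on the data. For $p\le2$ the bounds match up to constants.
\item We deduce a consistency bound for the finite particle estimator of \cite{KSSX} with the optimal dependence on $n$.
\end{itemize}

\subsection{Related works}
The problem comes from \cite{KSSX}, and a $1/n$ term also appears in the sequel \cite[Theorem 3.1]{KYNX} on radial kernels. Earlier, Sinha and Duchi \cite{SD} maximized the alignment over an $f$-divergence ball and proved a bound of order $n^{-1/2}$. Deviation bounds of that order were obtained by Cortes \textit{et al.} \cite{CMR} for the centered alignment, and by Sriperumbudur \textit{et al.} \cite{SFGLS} for the MMD maximized over a kernel family. Bullins \textit{et al.} \cite{BZZ} view alignment as a linear function of the spectral measure, as we do. The lower bounds of Tolstikhin \textit{et al.} \cite{TSS} and Cribeiro-Ramallo \textit{et al.} \cite{CKS} show that the \textit{value} of the MMD of a fixed kernel cannot be estimated faster than $n^{-1/2}$. They do not concern the regret of a selected kernel. We know of no earlier lower bound for this regret over a Wasserstein ball.

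That curvature of the feasible set speeds up linear optimization from samples is known from Huang \textit{et al.} \cite{HLGS}, who also express the regret through the support function. See Yang and Yuan \cite{YY} for a local minimax theory. Here the feasible set is infinite dimensional, and the task is to find its curvature in the directions that data can produce.

Two ingredients of our upper bound have close precedents. First, the maximizer of a function with a random linear tilt is stable on average, because it is monotone in the tilt. Suggala and Netrapalli \cite{SN} use this for online learning. Related estimates for quadratic optimal transport on bounded sets are due to Carlier \textit{et al.} \cite{CDM} and Ford \cite[Theorem 2.2, Lemma 2.4]{Ford}. Our Lemma \ref{lem:stab} uses the same idea. It treats all $p$-costs and isolates a single scale of displacement, which is needed because the regret comes from a vanishing mass that travels an unbounded distance. Second, Azizian \textit{et al.} \cite{AIM} and Le and Malick \cite{LM} use a critical radius to keep the dual multiplier away from zero. Definition \ref{def:Rc} is a scale invariant version of theirs.

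Section \ref{sec:setup} formulates the problem, Section \ref{sec:main} states the results, and Section \ref{sec:concl} lists what remains open. Appendix \ref{app:main} proves the theorems, using lemmas that are proved in Appendix \ref{app:aux}.

\section{Kernel learning over a Wasserstein ball}\label{sec:setup}

\subsection{Kernel alignment and its regret}
Let $\X$ be the closed unit ball of $\R^d$, and let $P,Q$ be probability measures on $\X$. We observe i.i.d.\ pairs $(x_i,y_i)_{i\le n}$, where $y_i$ is uniform on $\{-1,+1\}$, and $x_i$ has law $P$ given $y_i=+1$ and law $Q$ given $y_i=-1$. This is the classification setting of \cite{KSSX}, and also its generative setting with a fixed generator.

A probability measure $\mu$ on $\R^d$ defines the kernel $K_\mu(x,x')=\int\cos(\zeta\cdot(x-x'))\dd\mu(\zeta)$. As in \cite{KSSX}, $\MMD_\mu$ denotes the \textit{squared} discrepancy, so that
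\[
\MMD_\mu[P,Q]=\int V\dd\mu,\qquad V\df|h|^2,\qquad h(\zeta)\df\int e^{i\zeta\cdot x}\dd(P-Q)(x).
\]
The empirical alignment is $\int\widehat V\dd\mu$, where
\[
\widehat V(\zeta)\df\frac{8}{n(n-1)}\sum_{i<j}y_iy_j\cos(\zeta\cdot(x_i-x_j)),\qquad \E\widehat V=V .
\]
Fix an order $1<p<\infty$, a radius $R>0$ and a base measure $\mu_0$. Put
\[
\Pc\df\{\mu:W_p(\mu,\mu_0)\le R\},\qquad \Phi(F)\df\sup_{\mu\in\Pc}\int F\dd\mu,\qquad \Reg(\mu)\df\Phi(V)-\int V\dd\mu .
\]

\begin{definition}\textsc{(Minimax Regret)}
The minimax regret is
\[
r_n\df\inf_{\widehat\mu}\sup_{P,Q}\E\,\Reg(\widehat\mu),
\]
where $\widehat\mu$ ranges over all, possibly randomized, estimators with values in $\Pc$. An \textit{alignment maximizer} is such an estimator with $\int\widehat V\dd\widehat\mu\ge\Phi(\widehat V)-1/n$.
\end{definition}

\subsection{The particle estimator and its stated rate}\label{sec:stated}
Draw $\xi_0^1,\dots,\xi_0^N$ i.i.d.\ from $\mu_0$, independently of the data. Let $\Pc_N$ consist of the measures $N^{-1}\sum_k\delta_{\xi^k}$ with $N^{-1}\sum_k|\xi^k-\xi_0^k|^p\le R^p$. For $\alpha>0$, the estimator of \cite{KSSX} is
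\begin{equation}\label{eq:particle}
\widehat\mu^N\in\mathop{\mathrm{arg\,min}}_{\mu\in\Pc_N}\ \frac{8}{n(n-1)\alpha}\sum_{i<j}\big(\alpha y_iy_j-K_\mu(x_i,x_j)\big)^2 .
\end{equation}
For $p=2$ and general bounded Lipschitz features $\varphi(x;\xi)$, Theorem 4.1 of \cite{KSSX} states that its error is $O(\sqrt{(\log N)/N}+1/n+1/\alpha)$ at any fixed confidence level.

The middle term cannot hold in that generality. Take $\varphi(x;\xi)=x_1\cos^2\xi+x_2\sin^2\xi$ with $\xi\in\R$, and let $R=\pi/2$, $Q=\delta_0$ and $P_\pm=(\frac12\pm\eps)\delta_{e_1}+(\frac12\mp\eps)\delta_{e_2}$ with $\eps=n^{-1/2}$. The MMD is $\int(\frac12\pm\eps\cos2\xi)^2\dd\mu$, and its maximum over the ball is $(\frac12+\eps)^2$. The two regrets of any $\mu$ thus add up to at least $2\eps$. The two laws of the sample have bounded Kullback-Leibler divergence, so under one of them the regret is at least $\eps$ with probability bounded below. The discrepancy arises in \cite[Appendix B.3]{KSSX}, where a $2k$-th moment of order $n^{-k}$ is evaluated as $n^{-2k}$.

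This example uses specially chosen features and a ball so large that the constraint is inactive. The rest of the paper treats Fourier features and arbitrary radii.

\section{Main results: lower bounds and minimax rates}\label{sec:main}

All constants may depend on $d,p,R,\mu_0$, but not on $n,N,\alpha,P,Q$. All statements are for large $n$.

\subsection{Assumptions}
For $\kappa\in[1,\infty]$ and $m\in(0,1]$, let
\[
\tau(m)\df m^{1/\kappa}\quad(\kappa<\infty),\qquad \tau(m)\df(\log(e/m))^{-1/2}\quad(\kappa=\infty).
\]
Both $\tau(m)$ and $m/\tau(m)$ are non-decreasing. One may think of $\tau(m)$ as the width of the outer layer of $\mu_0$ that has mass $m$.
\begin{itemize}
\item[\textbf{(A.1)}] $\mu_0$ is absolutely continuous and has finite moments of all orders.
\item[\textbf{(A.2)}] If $A$ is Borel, $\mu_0(A)\le m\le 1$ and $|v|\le\tau(m)$, then $|\mu_0(A+v)-\mu_0(A)|\le Cm|v|/\tau(m)$.
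\item[\textbf{(A.3)}] For some orthogonal projection $\Pi\neq0$, the quantiles $q(m)\df\min\{b:\mu_0(|\Pi\xi|>b)\le m\}$ satisfy $q(am)-q(m)=O(\tau(m))$ as $m\to0$, for each fixed $a\in(0,1)$.
\end{itemize}
We assume \textbf{(A.1)} throughout. It covers all base measures allowed in \cite{KSSX}. We say that $\mu_0$ has \textit{type $\kappa$} if all three conditions hold.

\begin{lemma}\textsc{(Standard Base Measures)}\label{lem:types}
The uniform measure on $[-b,b]^d$ has type $1$. For $1\le\kappa<\infty$, the density proportional to $(b^2-|\xi|^2)^{\kappa-1}$ on $\{|\xi|<b\}$ has type $\kappa$. The Gaussian $\mathsf N(0,b^2I)$ has type $\infty$.
\end{lemma}

\subsection{A lower bound for every ball}

\begin{theorem}\textsc{(Limits of Kernel Alignment)}\label{thm:barrier}
Under \textbf{(A.1)}, for every $R>0$ and $1<p<\infty$,
\[
r_n\ \ge\ n^{-\min\left\{\frac12+\frac p6,\ \frac{p}{2p-2}\right\}-o(1)}\ \ge\ n^{-\frac{7+\sqrt{13}}{12}-o(1)} .
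\]
If $\mu_0$ has compact support and $p<3$, then $r_n\ge c\,n^{-1/2-p/6}$. For $p=2$ this reads $r_n\ge c\,n^{-5/6}$.
\end{theorem}

The proof is in Appendix \ref{app:barrier}. The hard distributions depend on $n$.

\subsection{Minimax rates and the critical radius}
The \textit{spectrum} of a function is the support of its distributional Fourier transform.

\begin{definition}\textsc{(Critical Radius)}\label{def:Rc}
Let $\mathcal B$ be the set of continuous $f:\R^d\to\mathbb C$ with spectrum in $\X$ such that $|f|\le1$, $f(0)=0$ and $f(-\zeta)=\overline{f(\zeta)}$. With $\dist(\xi,\emptyset)=\infty$, define
\[
R_c\df\inf_{f\in\mathcal B}\big\|\dist\big(\cdot,\{|f|=1\}\big)\big\|_{L^p(\mu_0)} .
\]
\end{definition}

Lemma \ref{lem:sub} shows that $0<R_c\le\pi/2$. The rates below $R_c$ involve the quantities
\[
\bfar\df\frac12+\frac{p}{6+2p/\kappa},\qquad \bnear\df\frac{p}{2p-2},\qquad
\psi_n\df\begin{cases}n^{-\bfar},&\kappa<\infty,\\ n^{-\bfar}(\log n)^{p/6},&\kappa=\infty.\end{cases}
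\]

\begin{theorem}\textsc{(Minimax Regret)}\label{thm:rates}
Assume \textbf{(A.1)}.
\begin{itemize}
\item[(i)] If $R>R_c$, then $r_n\asymp n^{-1/2}$.
\item[(ii)] If $R<R_c$, $\mu_0$ has type $\kappa$ and $\bfar<\bnear$, then $r_n\asymp\psi_n$.
\item[(iii)] If $R<R_c$, $\mu_0$ has type $\kappa$ and $\bfar\ge\bnear$, then $r_n=n^{-\bnear+o(1)}$.
\end{itemize}
Every alignment maximizer attains the upper bounds.
\end{theorem}

The proof is in Appendix \ref{app:rates}. The condition $\bfar<\bnear$ holds for all $p\le2$. For $p=2$ the theorem gives the following rates.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{||l|c|c||}
\hline
Base measure $\mu_0$ & $R<R_c$ & $R>R_c$\\ \hline\hline
Uniform on a centered ball or cube & $n^{-7/10}$ & $n^{-1/2}$\\ \hline
Density $\propto(b^2-|\xi|^2)_+^{\kappa-1}$ & $n^{-(5\kappa+2)/(6\kappa+4)}$ & $n^{-1/2}$\\ \hline
Gaussian & $n^{-5/6}(\log n)^{1/3}$ & $n^{-1/2}$\\ \hline
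\end{tabular}
\end{center}
A Gaussian centre with $R<R_c$ attains the first exponent in Theorem \ref{thm:barrier} for every $p$. The best order is $p=(1+\sqrt{13})/2$, which gives $(7+\sqrt{13})/12$.

Here is an informal account of the exponents. The ball can carry a mass $\gamma^{-p}$ out to frequencies of size $\gamma$. This mass leaves from an outer layer of $\mu_0$ of width $t=\tau(\gamma^{-p})$. If $V$ grows almost exactly like the transport cost, these particles are nearly indifferent to where they land, and their objective has curvature $t/\gamma^3$. Sampling noise decides their positions once $t/\gamma^3\le n^{-1/2}$, at a total loss of $n^{-1/2}\gamma^{-p}$. For a uniform centre and $p=2$, this gives $\gamma=n^{1/10}$ and the loss $n^{-7/10}$. The exponent $\bnear$ comes from the flatness of $|z|^p$ at the origin when $p>2$.

The critical radius can be explicit. A real function $F$ on $\R$ with $|F|\le1$ and spectrum in $[-1,1]$ satisfies $F'^2+F^2\le1$ \cite{DS}. Applying this to $\mathrm{Re}(e^{i\theta}f)$ shows that, for $d=1$, every $f\in\mathcal B$ obeys $|f(\zeta)|\le\sin|\zeta|$ on $[-\pi/2,\pi/2]$. Equality holds for $f=i\sin$. Hence $R_c=\|\pi/2-|\xi|\|_{L^p(\mu_0)}$ when $\mu_0$ is supported in that interval. For the uniform measure on $[-1,1]$ and $p=2$, we get $R_c\approx1.11$.

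\subsection{Consistency of the particle estimator}

\begin{corollary}\label{cor:particle}
In cases (i) and (ii) of Theorem \ref{thm:rates}, the estimator \eqref{eq:particle} satisfies
\[
\sup_{P,Q}\E\Big|\sup_{\mu\in\Pc}\MMD_\mu[P,Q]-\MMD_{\widehat\mu^N}[P,Q]\Big|\le C\Big(r_n+\frac1{\sqrt N}+\frac1\alpha\Big).
\]
In case (iii) the same holds with $n^{o(1)}r_n$ in place of $r_n$. Conversely, for any choice of $\alpha=\alpha_N$, the lower limit of the left side as $N\to\infty$ is at least $r_n$.
\end{corollary}

\section{Conclusions}\label{sec:concl}
For Fourier features and base measures satisfying \textbf{(A.1)}, kernel alignment over a Wasserstein ball cannot reach the rate $1/n$. For the standard base measures it does improve on $n^{-1/2}$ below a critical radius, by an amount that depends on the order of the ball and on the edge of the base measure. We have not determined the rate at $R=R_c$, the subpolynomial factor in Theorem \ref{thm:rates}(iii), or the dependence of the constants on $d$. Heavy-tailed base measures are not covered. The lower bounds apply to any algorithm that uses $n$ samples. The upper bounds concern global optimizers, and we do not claim that particle gradient descent finds them.

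\appendix

\section{Proofs of Main Theoretical Results}\label{app:main}

\textbf{Notation}: We write $\eps=n^{-1/2}$, $\jp{z}=1+|z|$ and $J(z)=|z|^p$. The positive constants $c,C$ may change from line to line. A \textit{plan} is a probability measure $\pi(\mathrm d\xi,\mathrm d\zeta)$ with first marginal $\mu_0$ and $\mathrm{cost}(\pi)\df\int|\zeta-\xi|^p\dd\pi\le R^p$. Thus $\Pc$ is the set of second marginals of plans, and $\int\jp\zeta^p\dd\mu\le C$ on $\Pc$. We fix a Schwartz function $\phi$ whose Fourier transform equals $1$ near $\X$. Then $f=f*\phi$ for every bounded continuous $f$ with spectrum in $\X$.

We use the following duality theorem \cite[Theorem 1]{GK}, \cite[Theorem 1]{BM}. If $F$ is bounded and continuous and $\nu$ is a probability measure with finite $p$-th moment, then
\begin{equation}\label{eq:dual}
\sup_{W_p(\mu,\nu)\le R}\int F\dd\mu=\min_{\lambda\ge0}\Big\{\lambda R^p+\int u_\lambda\dd\nu\Big\},\qquad u_\lambda(\xi)\df\sup_\zeta\big\{F(\zeta)-\lambda|\zeta-\xi|^p\big\}.
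\end{equation}

\begin{lemma}\textsc{(The Optimal Plan)}\label{lem:plan}
Let $V\ge0$ be bounded and Lipschitz. Let $\lambda$ be a minimizer in \eqref{eq:dual} for $F=V$ and $\nu=\mu_0$, and put $u=u_\lambda$. Then
\begin{equation}\label{eq:growth}
\lambda R^p\le\Phi(V),\qquad V(\zeta)\le\Phi(V)+C\lambda\jp\zeta^p .
\end{equation}
If $\lambda=0$, then $\Phi(V)=\sup V$. If $\lambda>0$, there is a Borel map $T:\R^d\to\R^d$ such that $T\xi$ attains the supremum defining $u(\xi)$, and $\int|T\xi-\xi|^p\dd\mu_0=R^p$. In this case, put
\[
\Delta(\xi,\zeta)\df u(\xi)-V(\zeta)+\lambda|\zeta-\xi|^p\ge0 .
\]
Every plan $\pi$ with second marginal $\mu$ satisfies
\begin{equation}\label{eq:gap}
\Reg(\mu)=\int\Delta\dd\pi+\lambda\big(R^p-\mathrm{cost}(\pi)\big).
\end{equation}
In particular, $\Phi(V)=\int V(T\xi)\dd\mu_0$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:barrier}}\label{app:barrier}

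Let $\mathcal A_K$ be the set of functions $\int e^{i\zeta\cdot x}\dd\nu(x)$, where $\nu$ is a real signed measure with $\nu(\R^d)=0$, $|\nu|(\R^d)\le K$ and $|\nu|(\R^d\setminus\X)\le K\eps^2$. All our lower bounds use the following form of Le Cam's method.

\begin{lemma}\textsc{(Two-Point Bound)}\label{lem:two}
Let $h,g\in\mathcal A_K$, $V=|h|^2$ and $U=2\,\mathrm{Re}(\bar hg)$. For all $\mu_+,\mu_-\in\Pc$, with the regret computed for this $V$,
\[
r_n\ge c_K\Big(\eps\int U\dd(\mu_+-\mu_-)-\Reg(\mu_+)-\Reg(\mu_-)\Big)-C_K\eps^2 .
\]
\end{lemma}

\medskip\noindent\textbf{Step 1: A small mass that travels far.}
Let $\Pi\ne0$ be any orthogonal projection, and define $q$ as in \textbf{(A.3)}. After a rotation, $\Pi$ projects onto the first $d'$ coordinates. For $\gamma\ge n^{1/12}$ put
\[
a=6^{-p}/4,\qquad m=2R^p\gamma^{-p},\qquad b=q(am),\qquad t=q(am)-q(m).
\]
By \textbf{(A.1)}, the law of $|\Pi\xi|$ has no atoms and $0<t\le b\le\gamma^{o(1)}$. We prove that, for a constant $c_0>0$,
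\begin{equation}\label{eq:far}
t\le c_0\eps\gamma^3\quad\Longrightarrow\quad r_n\ge c\,\eps\gamma^{-p}-C\eps^2 .
\end{equation}

\textit{The construction.} Fix $\chi\in C_c^\infty((1,5))$ with $0\le\chi\le1$ and $\chi=1$ on $[3/2,9/2]$. Let $\Psi(y)=1-(y-3)^2$, and define
\[
h(\zeta)=\chi(y)\Big(y+\frac t\gamma\Psi(y)\Big)^{p/2},\qquad y=y(\zeta)=\frac{|\Pi\zeta|-b}{\gamma},
\]
with $h=0$ when $y\notin(1,5)$. Then $h(\zeta)=H(\Pi\zeta/\gamma)$, where $H$ is real, even, and supported in $\{1\le|z|\le6\}\subset\R^{d'}$. Each derivative of $H$ is bounded uniformly in $n$. So $h$ is the Fourier transform of the measure on $\R^{d'}\times\{0\}$ with density $\gamma^{d'}\check H(\gamma x)$, where $\check H$ lies in a bounded set of real Schwartz functions. This measure has total mass $h(0)=0$ and bounded total variation. Its variation outside $\X/2$ is at most $C\gamma^{-12}\le C\eps^2$. Hence $h$ and the functions $h(\zeta)\cos(\zeta_j/2)$ lie in $\mathcal A_K$ for a fixed $K$.

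\textit{The optimal plan.} Apply Lemma \ref{lem:plan} to $V=h^2$. We have $3^p\le\sup V\le6^p$, and $V=0$ on $\{|\zeta|\le\gamma\}$. Thus $\Phi(V)\le C\gamma^{-p}<\sup V$, and so $\lambda>0$.

Call $s=b-|\Pi\xi|$ the \textit{depth} of $\xi$, and let $\omega=\Pi\xi/|\Pi\xi|$. Suppose that $\lambda\le\gamma^{-p}$. Moving a point of depth $s\in[0,t)$ in the direction $\omega$ until $y=3$ shows that
\[
u(\xi)\ge\gamma^{-p}\big[(3\gamma+t)^p-(3\gamma+s)^p\big]>0 .
\]
Then $V(T\xi)>0$, so $|T\xi-\xi|\ge\gamma$. Such points have mass $(1-a)m>m/2$, so the cost of $T$ exceeds $R^p$. This contradiction shows that $\lambda>\gamma^{-p}$.

Since $\lambda|T\xi-\xi|^p\le V(T\xi)\le6^p$, every displacement is at most $6\gamma$. The points of negative depth therefore cost at most $am(6\gamma)^p=R^p/2$. It follows that the set
\[
A=\{\xi:\ s\ge0,\ \Pi\xi\ne0,\ T\xi\ne\xi\}
\]
has mass at least $R^p(6\gamma)^{-p}/2$.

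Let $\xi\in A$ and $y=y(T\xi)$. As $V(T\xi)\ge\lambda|T\xi-\xi|^p>0$, we have $y\in(1,5)$. The function $V$ depends only on $|\Pi\zeta|$, so $T\xi$ is the nearest point to $\xi$ with this value of $y$. That is, $T\xi=\xi+(\gamma y+s)\omega$. Define
\[
L(z)=\Big(z+\frac t\gamma\Psi(z)\Big)^p-\lambda\gamma^p\Big(z+\frac s\gamma\Big)^p .
\]
Then $L(y)\ge u(\xi)\ge0$. Together with $\lambda\gamma^p>1$, this gives $t\Psi(y)>s$, and hence
\[
y\in(2,4),\qquad 0\le s\le t,\qquad 1<\lambda\gamma^p\le(1+t/\gamma)^p .
\]
The three parameters $t/\gamma$, $s/\gamma$ and $\lambda\gamma^p-1$ are thus $O(t/\gamma)$. The function $L$ depends smoothly on them and vanishes identically when they are zero. Therefore $|L''|\le Ct/\gamma$ on $[3/2,9/2]$. On this interval $L$ equals $V(\zeta)-\lambda|\zeta-\xi|^p$ along the ray from $\xi$ in the direction $\omega$, so $L'(y)=0$. We obtain
\begin{equation}\label{eq:flat}
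\Delta(\xi,T\xi+\ell\omega)\le Ct\gamma^{-3}\quad\text{and}\quad V(T\xi+\ell\omega)\ge1\qquad\text{for }|\ell|\le\ell_0\df4\pi\sqrt d .
\end{equation}

\textit{Two nearly optimal plans.} For some $j$, the set $A'=\{\xi\in A:|\omega_j|\ge d^{-1/2}\}$ has mass at least $\mu_0(A)/d$. Take $g=h\cos(\zeta_j/2)$, so that $U=2V\cos(\zeta_j/2)$.

For $\xi\in A'$, this cosine has period at most $\ell_0$ along the line $\ell\mapsto T\xi+\ell\omega$. So it equals $+1$ at some $\ell\in[-\ell_0,0)$ and at some $\ell\in[0,\ell_0]$. Send $\xi$ at random to one of these two points, with the probabilities chosen so that the expected cost is $|T\xi-\xi|^p$. Send every other $\xi$ to $T\xi$. This plan has cost exactly $R^p$. Call its second marginal $\mu_+$, and define $\mu_-$ in the same way with $-1$ in place of $+1$. By \eqref{eq:gap} and \eqref{eq:flat},
\[
\Reg(\mu_\pm)\le Ct\gamma^{-3}\mu_0(A'),\qquad \int U\dd(\mu_+-\mu_-)\ge4\mu_0(A').
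\]
Since $\mu_0(A')\ge c\gamma^{-p}$, Lemma \ref{lem:two} proves \eqref{eq:far}.

Now let $p<3$. For small fixed $\eta>0$, the choice $\gamma=n^{1/6+\eta}$ meets the condition in \eqref{eq:far}. Hence $r_n\ge n^{-1/2-p/6-o(1)}$. If $\mu_0$ has compact support, then $t\le C$, and $\gamma=C_1n^{1/6}$ with $C_1$ large gives $r_n\ge cn^{-1/2-p/6}$.

\medskip\noindent\textbf{Step 2: A mass that barely moves.}
Let $p>2$. We prove that
\begin{equation}\label{eq:near}
r_n\ge n^{-\bnear-o(1)} .
\end{equation}
Choose $0<b_1<b_2<b_3$ such that $\{|\xi_1|<b_1\}$ and $\{b_2\le|\xi_1|\le b_3\}$ both have positive mass. In the first set, choose a Lebesgue point $\xi^0\ne0$ at which the density of $\mu_0$ is positive. Put $\omega=\xi^0/|\xi^0|$.

Fix an integer $k>p$, on which the constants in this step may depend. Let $v$ be a positive multiple of $\omega$ with $|v|\le1/k$ and $v\cdot\xi^0<\pi$. With $\gamma=\eps^{-1/k}$ and $a=\gamma^{-p}$, define
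\[
g(\zeta)=1-\cos(v\cdot\zeta),\qquad f=1-\Big(1-\frac{g}{g(\xi^0)}\Big)^k,\qquad h_1(\zeta)=\chi\Big(\frac{|\zeta_1|}{\gamma}\Big),\qquad h=h_1+af .
\]
The functions $f,g$ are even trigonometric polynomials with frequencies in $\X$, and they vanish at $0$. Treating $h_1$ as in Step 1, we get $h,g\in\mathcal A_K$. With $V=h^2$,
\[
|V-h_1^2|\le Ca,\qquad |f(\zeta)^2-1|\le C\min\{1,|\zeta-\xi^0|^k\}.
\]
As before, $\Phi(V)\le C\gamma^{-p}<\sup V$, so $\lambda>0$.

We first show that points near $\xi^0$ do not travel to the support of $h_1$. Only a mass $O(\gamma^{-p})$ does so. Hence some $\xi^*$ with $b_2\le|\xi_1^*|\le b_3$ has $h_1(T\xi^*)=0$, and thus $u(\xi^*)\le Ca$. Moving $\xi^*$ along the first axis gives
\[
h_1(\zeta)^2\le\lambda(|\zeta_1|-b_2)^p+Ca\qquad\text{whenever }|\zeta_1|\ge\gamma .
\]
Taking $|\zeta_1|=3\gamma$ yields $\lambda\ge ca$. For $|\xi_1|\le b_1$ and $|\zeta_1|\ge\gamma$, it follows that
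\[
V(\zeta)-\lambda|\zeta-\xi|^p\le Ca-\lambda\big[(|\zeta_1|-b_1)^p-(|\zeta_1|-b_2)^p\big]\le Ca-ca\gamma^{p-1}<0\le u(\xi).
\]
Thus $h_1(T\xi)=0$ whenever $|\xi_1|\le b_1$.

Let $A$ be the ball of small radius $r$ about $\xi^0$, so that $\mu_0(A)\ge cr^d$. For $\xi\in A$, using $k>p$ and $Ca^2\le\lambda/2$, we have
\[
V(T\xi)\le a^2+Cr^k+\tfrac\lambda2|T\xi-\xi|^p,\qquad V(T\xi)-\lambda|T\xi-\xi|^p\ge V(\xi)\ge a^2-Cr^k .
\]
Together these give $V(T\xi)\le a^2+Cr^k$.

For $0<\ell\le r$, define $\mu_\pm$ as follows. Shift the points of $A$ by $\pm\ell\omega$. Leave each other point $\xi$ in place with probability $\mu_0(A)\ell^p/R^p$, and otherwise send it to $T\xi$. The cost is at most $R^p$, and comparison with $T$ gives $\Reg(\mu_\pm)\le C\mu_0(A)(r^k+\ell^p)$. Near $\xi^0$ we have $U=2afg$, and $\partial_\omega(fg)(\xi^0)=\partial_\omega g(\xi^0)>0$. So $\int U\dd(\mu_+-\mu_-)\ge ca\ell\mu_0(A)$.

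Take $\ell=c'(a\eps)^{1/(p-1)}$ with $c'$ small, and $r=\ell^{p/k}$. Lemma \ref{lem:two} gives
\[
r_n\ge c\,r^d\ell^p-C\eps^2\ge c\,\eps^{\frac p{p-1}(1+\frac pk)(1+\frac dk)}-C\eps^2 .
\]
Since $p/(p-1)<2$ and $k$ is arbitrarily large, \eqref{eq:near} follows.

\medskip\noindent\textbf{Step 3: Conclusion.}
The minimum of $1/2+p/6$ and $\bnear$ is the former for $p\le2$ and the latter for $p\ge3$. For $2<p<3$ both steps apply. This proves the first inequality of the theorem. One exponent increases in $p$ and the other decreases. They agree when $p^2-p-3=0$, and their common value is $(7+\sqrt{13})/12$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:rates}}\label{app:rates}

If $p\ge3$, then $\bfar\ge3/4\ge\bnear$. Hence case (ii) forces $p<3$ and $\bfar<1$. If $p\le2$, then $\bfar<1\le\bnear$. Hence case (iii) forces $p>2$ and $\bnear<1$. Define $\Gamma\ge1$ by
\begin{equation}\label{eq:Gamma}
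\tau(\Gamma^{-p})=\eps\Gamma^3 .
\end{equation}
Solving this equation gives $\eps\Gamma^{-p}\asymp\psi_n$ and $\Gamma\ge n^{1/(6+2p)}$.

\medskip\noindent\textbf{Step 1: Lower bounds.}
In case (iii), use \eqref{eq:near}. In case (ii), take $\gamma=C_1\Gamma$ in \eqref{eq:far}. By \textbf{(A.3)}, we have $t\le C\tau(\Gamma^{-p})=CC_1^{-3}\eps\gamma^3$. For large $C_1$ we get $r_n\ge c\psi_n-C/n\ge c\psi_n/2$.

Now let $R>R_c$. By Definition \ref{def:Rc} and dominated convergence, there are $f\in\mathcal B$ and a finite set $S\subset\{|f|=1\}$ with $\|\dist(\cdot,S)\|_{L^p(\mu_0)}<R$. After a slight dilation of $f$ and $S$, we may assume that $f$ has spectrum in $(1-\eta)\X$ for some $\eta>0$. Let $w_0$ be the square of the characteristic function of a smooth even probability density with small support. Put
\[
w_1=1-\prod_{z\in S\cup(-S)\cup\{0\}}\big(1-w_0(\cdot-z)\big),\qquad w=w_1(2w_1-1)^2 .
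\]
Then $w$ is an even Schwartz function with values in $[0,1]$, and its spectrum lies in $\eta\X$ if the support is small enough. It equals $1$ on $S\cup\{0\}$. It vanishes at some point $z^*$, because $w_1$ takes the value $1/2$.

Set $g=1-w$ and $h=wf+1-w$. All derivatives of $f=f*\phi$ are bounded, so $wf$ is a Schwartz function with spectrum in $\X$. Hence $h,g\in\mathcal A_K$ for a fixed $K$. We have $|h|\le1$, with equality on $S\cup\{z^*\}$. Also $U=0$ on $S$ and $U(z^*)=2$.

Let $\mu_-$ be the image of $\mu_0$ under a nearest point map onto $S$. Its cost is strictly below $R^p$, so $\mu_+=(1-\vartheta)\mu_-+\vartheta\delta_{z^*}$ lies in $\Pc$ for a small fixed $\vartheta>0$. Both measures have zero regret, and $\int U\dd(\mu_+-\mu_-)=2\vartheta$. Lemma \ref{lem:two} gives $r_n\ge c\eps$.

\medskip\noindent\textbf{Step 2: From regret to bias.}
Write $-V=(2\widehat V-V)-2\widehat V$. An alignment maximizer then satisfies
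\begin{equation}\label{eq:second}
\Reg(\widehat\mu)\le\Phi(V)+\Phi(2\widehat V-V)-2\Phi(\widehat V)+2/n .
\end{equation}
Since $\E\Phi(\widehat V)\ge\Phi(V)$, it suffices to bound
\[
B_n\df\E\Phi(2\widehat V-V)-\Phi(V).
\]
Let $h_n(\zeta)=\frac2n\sum_jy_je^{i\zeta\cdot x_j}$, $Z=h_n-h$ and $G=4\,\mathrm{Re}(\bar hZ)$. Then $\E G=0$. Moreover, $\widehat V=(n|h_n|^2-4)/(n-1)\le|h_n|^2$, so $2\widehat V-V\le V+G+2|Z|^2$.

\begin{lemma}\textsc{(Local Size of the Noise)}\label{lem:noise}
Let $M_z=\eps^{-1}\sup_\zeta(|Z(\zeta)|+|\nabla Z(\zeta)|)\jp{\zeta-z}^{-1/5}$. Then $\E M_z^k\le C_k$ for all $k\ge1$, uniformly in $z,n,P,Q$.
\end{lemma}

By this lemma with $z=0$, we have $\E\Phi(|Z|^2)\le C\eps^2$ and $\E\Phi(G)\le C\eps$. As $\Phi$ is monotone and subadditive,
\begin{equation}\label{eq:bias}
B_n\le\E\Phi(V+G)-\Phi(V)+C\eps^2\le C\eps .
\end{equation}
This completes case (i). From now on, $R<R_c$ and $\mu_0$ has type $\kappa$.

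\medskip\noindent\textbf{Step 3: Decomposition by the length of the displacement.}

\begin{lemma}\textsc{(Subcritical Balls)}\label{lem:sub}
We have $0<R_c\le\pi/2$. If $R<R_c$, the multiplier of Lemma \ref{lem:plan} satisfies $\Phi(V)\le C\lambda$ for all $P,Q$.
\end{lemma}

If $\lambda=0$, it follows that $V=0$ and $G=0$, and we are done. So let $\lambda>0$. By \eqref{eq:growth}, Lemma \ref{lem:sub} and $\nabla h=h*\nabla\phi$,
\begin{equation}\label{eq:amp}
\lambda\le C,\qquad |h(\zeta)|+|\nabla h(\zeta)|\le C\min\{1,\sqrt\lambda\,\jp\zeta^{p/2}\}.
\end{equation}
The map $T$ is deterministic, so $\int G(T\xi)\dd\mu_0$ has mean zero. Hence \eqref{eq:gap} gives
\[
\E\Phi(V+G)-\Phi(V)\le\E\sup_\pi\int\big[G(\zeta)-G(T\xi)-\Delta(\xi,\zeta)\big]_+\dd\pi,
\]
where the supremum is over plans.

By \textbf{(A.1)}, there is $\rho=n^{o(1)}\ge1$ with $\mu_0(|\xi|>\rho)\le\eps^2$. By the Cauchy-Schwarz inequality, the region $|\xi|>\rho$ contributes at most $C\eps^2M_0$ to the integral. The integrand vanishes when $\zeta=T\xi=\xi$. For $\gamma\in2^{\mathbb Z}$, put
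\[
\Omega_\gamma=\big\{(\xi,\zeta):\gamma\le\max\{|\zeta-\xi|,|T\xi-\xi|\}<2\gamma\big\}.
\]
Let $I_\gamma$ be the expected supremum above with the integral restricted to $\Omega_\gamma\cap\{|\xi|\le\rho\}$. Then
\begin{equation}\label{eq:sum}
B_n\le C\eps^2+\sum_{\gamma\in2^{\mathbb Z}}I_\gamma .
\end{equation}
The mass, width, curvature and noise level at scale $\gamma$ are
\[
m_\gamma=\min\{1,\gamma^{-p}\},\qquad t_\gamma=\min\{\gamma,\tau(m_\gamma)\},\qquad \eta_\gamma=\lambda t_\gamma\gamma^{p-3},
\]
\[
\sigma_\gamma=C\eps\min\{1,\sqrt\lambda(\rho+\gamma)^{p/2}\}.
\]
Markov's inequality gives $\pi(\Omega_\gamma)\le Cm_\gamma$ for every plan. On $\Omega_\gamma\cap\{|\xi|\le\rho\}$, with $r=|\zeta-T\xi|$,
\begin{equation}\label{eq:incr}
|G(\zeta)-G(T\xi)|\le\sigma_\gamma M_{T\xi}\min\{r,r^{1/5}\}.
\end{equation}
Indeed, the segment from $T\xi$ to $\zeta$ lies within distance $\rho+2\gamma$ of the origin. Using \eqref{eq:amp}, we bound $\nabla G$ on this segment if $r\le1$, and we bound the two values of $G$ separately if $r>1$.

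\medskip\noindent\textbf{Step 4: The contribution of one scale.}
The next lemma says that, on average, the objective of a particle at scale $\gamma$ has curvature at least of order $\eta_\gamma$.

\begin{lemma}\textsc{(Average Stability at One Scale)}\label{lem:stab}
For $\sigma>0$, let
\[
D_{\gamma,\sigma}(\xi)=\sup\big\{[\sigma|\zeta-T\xi|-\Delta(\xi,\zeta)]_+:\ (\xi,\zeta)\in\Omega_\gamma\big\},
\]
where $\sup\emptyset=0$. Under \textbf{(A.1)} and \textbf{(A.2)},
\[
\int D_{\gamma,\sigma}\dd\mu_0\le C\,m_\gamma\frac{\sigma^2}{\eta_\gamma}\Big(1+\frac\sigma{\eta_\gamma}\Big)^p .
\]
\end{lemma}

Let $Y_\xi$ denote either $M_{T\xi}$ or $M_{T\xi}^5$. All moments of $Y_\xi$ are bounded uniformly in $\xi$, and $D_{\gamma,\sigma}$ is deterministic and non-decreasing in $\sigma$. So for $\sigma\le\eta_\gamma$,
\begin{align}
\E\int D_{\gamma,\sigma Y_\xi}(\xi)\dd\mu_0&\le\int D_{\gamma,\sigma}\dd\mu_0+\sum_{l\ge1}\sup_\xi\mathbb P(Y_\xi>2^{l-1})\int D_{\gamma,2^l\sigma}\dd\mu_0\nonumber\\
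&\le Cm_\gamma\sigma^2/\eta_\gamma .\label{eq:random}
\end{align}
If $\sigma_\gamma\le\eta_\gamma$, then \eqref{eq:incr} and \eqref{eq:random} give $I_\gamma\le Cm_\gamma\sigma_\gamma^2/\eta_\gamma$. If $\sigma_\gamma>\eta_\gamma$, we use Young's inequality in the form
\[
\sigma_\gamma Mr^{1/5}\le\eta_\gamma M^5r+\sigma_\gamma(\sigma_\gamma/\eta_\gamma)^{1/4}.
\]
We apply \eqref{eq:random} with $\sigma=\eta_\gamma$ to the first term, and $\pi(\Omega_\gamma)\le Cm_\gamma$ to the second. In both cases,
\begin{equation}\label{eq:one}
I_\gamma\le Cm_\gamma\sigma_\gamma\min\big\{\sigma_\gamma/\eta_\gamma,\ (\sigma_\gamma/\eta_\gamma)^{1/4}\big\}.
\end{equation}
Since $r\le4\gamma$, \eqref{eq:incr} also gives $I_\gamma\le C\sigma_\gamma\gamma$.

\medskip\noindent\textbf{Step 5: Summation over the scales.}
For $\gamma\ge\rho$, put $x_\gamma=\eps\gamma^3/t_\gamma$. Then $\sigma_\gamma\le C\eps$ and $\sigma_\gamma^2/\eta_\gamma\le C\eps x_\gamma$. The multiplier $\lambda$ has cancelled, and \eqref{eq:one} becomes
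\[
I_\gamma\le C\eps\gamma^{-p}\min\{x_\gamma,x_\gamma^{1/4}\}.
\]
By \eqref{eq:Gamma}, $x_\Gamma=1$. We distinguish three ranges.

\textit{The range $\gamma\ge\Gamma$.} Since $m/\tau(m)$ is non-decreasing, $x_\gamma\le(\gamma/\Gamma)^{3+p}$. As $(3+p)/4<p$, these terms sum to at most $C\eps\Gamma^{-p}\le C\psi_n$.

\textit{The range $\rho\le\gamma<\Gamma$.} Here $x_\gamma\le(\gamma/\Gamma)^3$, so the terms sum to at most $C\psi_n$ if $p<3$. For general $p$, there are $O(\log n)$ terms, each at most $n^{o(1)}\eps^2\gamma^{3-p+p/\kappa}$. This power of $\gamma$ is largest at an endpoint of $[1,\Gamma]$, so the sum is at most $n^{o(1)}(\eps^2+\psi_n)$.

\textit{The range $\gamma<\rho$.} Here $\sigma_\gamma\le n^{o(1)}\eps\sqrt\lambda$. The terms with $1\le\gamma<\rho$ sum to at most $n^{o(1)}\eps^2$. For $\gamma<1$ we have $\eta_\gamma=\lambda\gamma^{p-2}$, and so
\[
I_\gamma\le n^{o(1)}\min\{\eps\gamma,\ \eps^2\gamma^{2-p}\}.
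\]
The sum of these minima over dyadic $\gamma<1$ is $O(\eps^2)$ if $p<2$, $O(\eps^2\log n)$ if $p=2$, and $O(\eps^{p/(p-1)})$ if $p>2$.

Substituting in \eqref{eq:sum}, we get $B_n\le C\psi_n+n^{-\min\{1,\bnear\}+o(1)}$ for $p<3$. For $p\ge3$ the same holds with $n^{o(1)}$ in place of $C$. By the first paragraph of the proof, this bound is $O(\psi_n)$ in case (ii) and $n^{-\bnear+o(1)}$ in case (iii). \hfill$\square$

\subsection{Proof of Corollary \ref{cor:particle}}
Let $\widehat\mu_0^N$ be the empirical measure of the initial particles. For bounded continuous $F$, let $\Phi_N(F)$ be the supremum of $\int F\dd\mu$ over $\Pc_N$, and let $\Phi_N'(F)$ be the supremum over the whole ball about $\widehat\mu_0^N$. We first show that
\begin{equation}\label{eq:N}
\E|\Phi_N(F)-\Phi(F)|\le C\|F\|_\infty N^{-1/2}.
\end{equation}

By \eqref{eq:dual}, $|\Phi_N'(F)-\Phi(F)|\le\sup_\lambda|\int u_\lambda\dd(\widehat\mu_0^N-\mu_0)|$. The functions $u_\lambda$ are bounded by $\|F\|_\infty$ and decrease pointwise in $\lambda$. Their subgraphs are nested, so they shatter no two points. For a uniformly bounded VC-subgraph class, the expected uniform deviation is at most $CN^{-1/2}$ times the bound, where $C$ depends only on the VC index \cite[Theorems 2.6.7 and 2.14.1]{vdVW}.

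Next we compare $\Phi_N'$ with $\Phi_N$, by an argument from \cite{GK}. A transport of $\widehat\mu_0^N$ assigns a law to each particle. By Carath\'eodory's theorem, we may make these laws finitely supported without changing the cost or the value. Optimizing their weights is a linear program with $N+1$ constraints besides non-negativity, so at an optimal vertex at most one particle is split. Returning that particle to its initial position gives an element of $\Pc_N$. Hence $0\le\Phi_N'(F)-\Phi_N(F)\le2\|F\|_\infty/N$, and \eqref{eq:N} follows.

The objective in \eqref{eq:particle} equals $4\alpha-2\int\widehat V\dd\mu$ plus a term in $[0,4/\alpha]$. Thus $\int\widehat V\dd\widehat\mu^N\ge\Phi_N(\widehat V)-2/\alpha$. As in \eqref{eq:second},
\[
0\le\Phi_N(V)-\int V\dd\widehat\mu^N\le\Phi_N(V)+\Phi_N(2\widehat V-V)-2\Phi_N(\widehat V)+4/\alpha .
\]
The three functions here are bounded by $12$ and independent of the particles. By \eqref{eq:N}, the expected error is at most $B_n+CN^{-1/2}+4/\alpha$, and $B_n$ was bounded in Appendix \ref{app:rates}.

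For the converse, let $\vartheta_N=1-R^p(R+W_p(\widehat\mu_0^N,\mu_0))^{-p}$. Then $(1-\vartheta_N)\widehat\mu^N+\vartheta_N\mu_0$ is a randomized estimator in $\Pc$. Its MMD differs from that of $\widehat\mu^N$ by at most $4\vartheta_N$, and $\E\vartheta_N\to0$. \hfill$\square$

\section{Proofs of Auxiliary Results}\label{app:aux}

\subsection{Proof of Lemma \ref{lem:types}}
For the uniform measure on a ball or cube, $|\mu_0(A+v)-\mu_0(A)|\le C|v|$. This is \textbf{(A.2)} with $\kappa=1$.

In the other cases the density $f$ lies in $W^{1,1}(\R^d)$. Let $a=\mu_0(A)>0$. Define the outer region to be the boundary shell of width $\tau(a)$ if $\kappa<\infty$, and the set $\{|\xi|>C/\tau(a)\}$ for the Gaussian. The integral of $|\nabla f|$ over this region is at most $Ca/\tau(a)$, and elsewhere $|\nabla f|\le Cf/\tau(a)$. Hence $\int_A|\nabla f|\le Ca/\tau(a)$.

For a unit vector $\omega$, the function $a(s)=\mu_0(A+s\omega)$ therefore satisfies $|a'|\le C\max\{a,m\}/\tau(m)$. If $a(0)\le m$, Gronwall's inequality gives $a(s)\le Cm$ for $0\le s\le\tau(m)$. So $|a'|\le Cm/\tau(m)$ on this interval, which is \textbf{(A.2)}.

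For \textbf{(A.3)}, take $\Pi=I$ for the ball and the first coordinate for the cube. Then $b-q(m)\asymp m^{1/\kappa}$. For the Gaussian, take the first coordinate. The hazard rate of $|\xi_1|$ at $x$ is at least $x/b^2$, so $q(am)-q(m)\le b^2\log(1/a)/q(m)=O(\tau(m))$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:plan}}
We have $u\ge V\ge0$ and $\Phi(V)=\lambda R^p+\int u\dd\mu_0$. This gives the first part of \eqref{eq:growth}, the identity \eqref{eq:gap}, and the claim for $\lambda=0$. Integrating $V(\zeta)\le u(\xi)+\lambda|\zeta-\xi|^p$ against $\mu_0$ gives the second part of \eqref{eq:growth}.

Let $\lambda>0$. The sets of maximizers are non-empty and compact, lie within a bounded distance of $\xi$, and have a closed graph. So a Borel selection $T$ exists. The function $u=\sup_z\{V(\cdot+z)-\lambda J(z)\}$ is Lipschitz, hence differentiable $\mu_0$-almost everywhere. At such a point, every maximizer $\zeta$ satisfies $\nabla u(\xi)=\lambda\nabla J(\zeta-\xi)$. As $\nabla J$ is injective, the maximizer is unique.

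By Danskin's theorem, $\partial_\lambda u_\lambda(\xi)=-|T\xi-\xi|^p$ at these points. The difference quotients are uniformly bounded near $\lambda$, so we may differentiate \eqref{eq:dual} under the integral. The first order condition is $\int|T\xi-\xi|^p\dd\mu_0=R^p$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:two}}
Let $\nu_h,\nu_g$ be the measures of $h,g$. Moving their mass outside $\X$ to the origin changes $V$ and $U$ uniformly by at most $C_K\eps^2$. Dividing $h$ and $g$ by $2K$ divides the bracket in the lemma by $4K^2$. So we may assume that both measures are supported in $\X$ and have total variation at most $1/2$. Define
\[
P_\pm=\nu_h^++|\nu_g|\pm\eps\nu_g+a\delta_0,\qquad Q=\nu_h^-+|\nu_g|+a\delta_0,
\]
where $a\ge0$ makes these probability measures. The pair $(P_\pm,Q)$ has the function
\[
V_\pm=|h\pm\eps g|^2=V\pm\eps U+\eps^2|g|^2 .
\]
For every $\mu\in\Pc$, the sum of its regrets under the two pairs is at least
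\[
\Theta\df\Phi(V_+)+\Phi(V_-)-\Phi(V_++V_-)\ge\eps\int U\dd(\mu_+-\mu_-)-\Reg(\mu_+)-\Reg(\mu_-)-\eps^2 .
\]
For $\eps\le1/2$ we have $\mathrm{KL}(P_+\|P_-)\le\chi^2(P_+\|P_-)\le4\eps^2$. The two laws $\mathbb P_\pm$ of the sample thus have divergence at most $2$. The inequality $\int\min\{\mathrm d\mathbb P_+,\mathrm d\mathbb P_-\}\ge\frac12e^{-\mathrm{KL}(\mathbb P_+\|\mathbb P_-)}$ \cite[Lemma 2.6]{Tsy} shows that the two expected regrets of any estimator sum to at least $e^{-2}\Theta/2$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:noise}}
It suffices to treat $k>5d$. For each $w$, $Z(w)$ is an average of $n$ independent centered bounded variables, so $\E|Z(w)|^k\le C_k\eps^k$. We have $Z=Z*\phi$, $\nabla Z=Z*\nabla\phi$ and $\jp{w-z}\le\jp{w-\zeta}\jp{\zeta-z}$. H\"older's inequality therefore gives
\[
|Z(\zeta)|+|\nabla Z(\zeta)|\le C_k\jp{\zeta-z}^{1/5}\Big(\int|Z(w)|^k\jp{w-z}^{-k/5}\dd w\Big)^{1/k}.
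\]
The integral has expectation at most $C_k\eps^k$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:sub}}
The function $i\sin\zeta_1$ shows that $R_c\le\pi/2$. For the other claims we use a compactness fact. Suppose that bounded functions $f_j$ have spectrum in $\X$ and satisfy $|f_j|\le C\jp\zeta^{p/2}$. Since $\nabla f_j=f_j*\nabla\phi$, a subsequence converges locally uniformly and as tempered distributions. The limit again has spectrum in $\X$.

Suppose that $R_c=0$. Passing to a subsequence of a minimizing sequence, we get $f_j\to f\in\mathcal B$ and $\dist(\xi,\{|f_j|=1\})\to0$ for $\mu_0$-almost every $\xi$. Then $|f|=1$ on a set of positive Lebesgue measure. By the Paley-Wiener-Schwartz theorem, $|f|^2$ is real analytic, so $|f|\equiv1$. This contradicts $f(0)=0$.

Now suppose that $\lambda_j/\Phi(V_j)\to0$ along some pairs $(P_j,Q_j)$. Put $f_j=h_j/\sqrt{\Phi(V_j)}$. By \eqref{eq:growth},
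\[
|f_j(\zeta)|^2\le1+o(1)\jp\zeta^p,
\]
so a subsequence converges to some $f\in\mathcal B$. Choose plans $\pi_j$ with $\int|f_j(\zeta)|^2\dd\pi_j\to1$. The last display gives $\int\min\{1,|f_j(\zeta)|^2\}\dd\pi_j\to1$. The plans are tight, and any weak limit $\pi$ is a plan with $\int|f(\zeta)|^2\dd\pi=1$. Thus $|f(\zeta)|=1$ holds $\pi$-almost surely, and
\[
R^p\ge\mathrm{cost}(\pi)\ge\int\dist(\xi,\{|f|=1\})^p\dd\mu_0\ge R_c^p .
\]
This is impossible when $R<R_c$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:stab}}
Write $m,t,\eta,D$ for $m_\gamma,t_\gamma,\eta_\gamma,D_{\gamma,\sigma}$. Let $c_*>0$ be a small constant, fixed below.

Suppose first that $\sigma\ge c_*\eta\gamma$. We always have $D\le4\sigma\gamma=4m\sigma\gamma\max\{1,\gamma^p\}$, and the claim follows from $\gamma\le\sigma/(c_*\eta)$. So assume that $\sigma<c_*\eta\gamma$.

Put $w(\xi)=T\xi-\xi$. For each fixed $c>0$, Markov's inequality gives $\mu_0(|w|\ge c\gamma)\le Cm$. Let $\omega$ be uniform on the unit sphere, and write $\E_\omega$ for the average over $\omega$.

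\medskip\noindent\textbf{Step 1: A truncation that sees only the scale $\gamma$.}
Choose $c_1\in(0,1/2)$ with $\mathbb P(|\omega_1|<2c_1)\le1/4$, and put $\Lambda=p\gamma^{p-1}$. Let $\theta:\R\to\R$ be the odd Lipschitz function whose derivative is the indicator of $\{c_1\Lambda\le|x|\le2^{p-1}\Lambda\}$. Define
\[
F_\omega(z)=\theta(\omega\cdot\nabla J(z)).
\]
Then $|F_\omega|\le C\gamma^{p-1}$, and $F_\omega(z)=0$ for $|z|\le c_2\gamma$, where $c_2=c_1^{1/(p-1)}$. Consequently $F_\omega$ is $C\gamma^{p-2}$-Lipschitz on $\{|z|\le3\gamma\}$. We claim that, for some $c_3>0$,
\begin{equation}\label{eq:sep}
\E_\omega[F_\omega(z)-F_\omega(z')]_+\ge2c_3\gamma^{p-2}|z-z'|\qquad\text{if }\gamma\le\max\{|z|,|z'|\}<2\gamma .
\end{equation}

Since $F_{-\omega}=-F_\omega$, the left side is $\frac12\E_\omega|F_\omega(z)-F_\omega(z')|$, and we may assume that $|z|\ge|z'|$. Let $v=\nabla J(z)$ and $v'=\nabla J(z')$, so that $\Lambda\le|v|<2^{p-1}\Lambda$ and $|v'|\le|v|$. With probability at least $1/2$, both $|\omega\cdot v|\ge2c_1\Lambda$ and $|\omega\cdot(v-v')|\ge2c_1|v-v'|$ hold. On this event, $\theta'=1$ on at least a third of the interval between $\omega\cdot v$ and $\omega\cdot v'$. The left side of \eqref{eq:sep} is therefore at least $c_1|v-v'|/6$. The claim follows from the standard inequality
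\[
|\nabla J(z)-\nabla J(z')|\ge c(|z|+|z'|)^{p-2}|z-z'|,
\]
which holds for all $p>1$ and is obtained by integrating $\nabla^2J\succeq c|\cdot|^{p-2}I$ along the segment.

Now set
\[
s=\frac{\sigma}{c_3\lambda\gamma^{p-2}}=\frac{\sigma t}{c_3\eta\gamma}\le\frac{c_*}{c_3}\,t .
\]
As $t\le\gamma$, we can take $c_*$ so small that $s\le\min\{t,c_2\gamma/8\}$.

\medskip\noindent\textbf{Step 2: Comparison with a neighbouring particle.}
Fix $\xi$, and write $w=w(\xi)$, $w'=w(\xi+s\omega)$ and $T'=T(\xi+s\omega)$. For any $\zeta$, put $z=\zeta-\xi$. The definitions of $u(\xi)$ and $T'$ give
\[
u(\xi)\ge V(T')-\lambda J(w'+s\omega),\qquad V(T')-\lambda J(w')\ge V(\zeta)-\lambda J(z-s\omega).
\]
Adding these inequalities and using the convexity of $J$, we obtain
\begin{align*}
\Delta(\xi,\zeta)/\lambda&\ge J(z)-J(z-s\omega)+J(w')-J(w'+s\omega)\\
&\ge s\,\omega\cdot\big(\nabla J(z-s\omega)-\nabla J(w'+s\omega)\big).
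\end{align*}
Since $\theta$ is non-decreasing and $1$-Lipschitz,
\[
F_\omega(z-s\omega)-F_\omega(w'+s\omega)\le\Delta(\xi,\zeta)/(\lambda s).
\]
The choice $\zeta=T\xi$ shows that $H_\omega(\xi)\df F_\omega(w'+s\omega)-F_\omega(w-s\omega)$ is non-negative. For general $\zeta$ we thus have
\[
[F_\omega(z-s\omega)-F_\omega(w-s\omega)]_+\le\Delta(\xi,\zeta)/(\lambda s)+H_\omega(\xi).
\]

Let $(\xi,\zeta)\in\Omega_\gamma$. Removing the two shifts on the left costs at most $Cs\gamma^{p-2}$. Averaging over $\omega$ and using \eqref{eq:sep} gives
\[
2c_3\gamma^{p-2}|z-w|\le\Delta(\xi,\zeta)/(\lambda s)+\E_\omega H_\omega(\xi)+Cs\gamma^{p-2}.
\]
If $|w|<\gamma/2$, then $|z-w|\ge\gamma/2$, and for small $c_*$ the last term is at most half of the left side. Multiplying by $\lambda s$, we conclude in all cases that
\begin{equation}\label{eq:pointwise}
D(\xi)\le\lambda s\Big(\E_\omega H_\omega(\xi)+Cs\gamma^{p-2}\mathbf 1\{|w(\xi)|\ge\gamma/2\}\Big).
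\end{equation}

\medskip\noindent\textbf{Step 3: Integration.}
Let $f_\omega(\xi)=F_\omega(w(\xi)+s\omega)$. Then
\[
H_\omega(\xi)=\big[f_\omega(\xi+s\omega)-f_\omega(\xi)\big]+\big[F_\omega(w+s\omega)-F_\omega(w-s\omega)\big].
\]
The function $f_\omega$ is bounded by $C\gamma^{p-1}$. It vanishes outside $\{|w|\ge c_2\gamma/2\}$, a set of mass at most $Cm$. Each superlevel set of its positive and negative parts thus splits into boundedly many sets of mass at most $m$. We apply \textbf{(A.2)} to these sets, using $s\le t\le\tau(m)$, and integrate over the levels. It follows that the first bracket has $\mu_0$-integral at most $Cms\gamma^{p-1}/t$.

The second bracket also vanishes unless $|w|\ge c_2\gamma/2$, and in that case $s\le|w|/4$. For $|r|\le s$, the derivative of $r\mapsto F_\omega(w+r\omega)$ is at most $C|w|^{p-2}$. It is zero unless $|\omega\cdot w+r|\le C\gamma^{p-1}|w|^{2-p}$. This event has probability at most $C(\gamma/|w|)^{p-1}$, because $|r|/|w|\le1/4$ and $\omega_1$ has a bounded density on $[-1/2,1/2]$ (equal to zero if $d=1$). The average of the second bracket over $\omega$ is therefore at most $Cs\gamma^{p-1}/|w|\le Cs\gamma^{p-2}$.

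Since $t\le\gamma$, integrating \eqref{eq:pointwise} now yields
\[
\int D\dd\mu_0\le C\lambda ms^2\gamma^{p-1}/t\le Cm\sigma^2/\eta .
\]
This proves the lemma. \hfill$\square$

\end{document}
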